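# Minimax Limits of Mutual Information Estimation from a Single Masked Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact masked diffusion model gives the Mutual Information (MI) between any two subsets of tokens. Training, however, controls only an average loss. We ask which mutual informations can be estimated from data samples and a model with small excess loss. For every distribution of training orders, every pair of disjoint subsets and every alphabet of prime-power size, we determine the minimax error up to a constant factor, a logarithmic term and a Monte Carlo term. The error is governed by how closely, and how often, the training orders pass by the two subsets and their union.

For the standard loss and two blocks of $D$ tokens over a fixed alphabet, the joint entropy is easy to estimate, but MI is not. If the loss tolerance is $e^{-o(D)}$, no estimator using $e^{o(D)}$ samples and model calls asymptotically beats a constant guess in the worst case. The loss needed for error $o(D)$ has a sharp exponential threshold at $4^{-D}$. For binary data and a model given as a circuit, the problem is solvable in polynomial time if and only if SZK = BPP.

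## 1 Introduction

Mutual information is hard to measure in high dimension. A distribution-free lower confidence bound computed from $N$ samples cannot exceed $O(\log N)$ (McAllester and Stratos, 2020). Diffusion-based estimators seek to avoid this barrier by reading information measures off a generative model (Franzese et al., 2024).

For discrete data, Foresti et al. (2026) introduce INFO-SEDD. Their Equation 6 shows that masking all of $Y$ turns the joint score of $(X,Y)$ into the marginal score of $X$. They conclude that one model, trained on the joint law, serves for MI between arbitrary subsets of variables. Their error bound assumes that the scores are accurate in supremum norm. The training loss is an average over masks, and it gives exponentially small weight to masks that show much of $X$ and none of $Y$.

That observation shows only that one formula may fail. A small loss still pins down the joint law, and another estimator might recover MI from well-trained masks and fresh samples. We therefore ask: **how accurately can any estimator recover MI from samples and a model with small excess loss?**

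Earlier work addresses neighbouring questions. Jeon et al. (2025) derive likelihood identities for exact masked models. Shih et al. (2022) view marginal queries as paths in the lattice of masks, and improve empirical results by matching the training masks to those paths. Cai and Shi (2026) and Zhang et al. (2027) study when a masked loss controls the *joint* law. The latter prove minimax coding bounds using secret sharing, and show that the standard uniform weighting is optimal for that task. Our strongest negative results concern this same weighting. Xun and Price (2026) and Chen and Wang (2026) prove query lower bounds for sampling from approximate scores. Gupta et al. (2024) show that posterior sampling from Gaussian diffusions is hard if one-way functions exist.

Our lower bounds borrow three ideas. From Gupta et al. we take a seed that becomes readable before a function of it has any visible effect. We implement this with the coset coding of Ozarow and Wyner (1984). We then compare injective and many-to-one maps, as in the lossy functions of Peikert and Waters (2008).

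In this work, we give matching upper and lower bounds for all training orders and all pairs of subsets (Section 3). We then obtain sharper results for the standard loss, classify the problem when the weights are known, and study the choice of training masks (Section 4). All proofs are in the appendix.

## 2 Methodology

### 2.1 Preliminaries

Let $q$ be a prime power, and let $Z\in\mathbb F_q^n$ have law $p$. Logarithms, entropies and divergences are in base $q$, and $\ln$ is the natural logarithm.

A *model* $c$ assigns a distribution $c_i(\cdot\mid z_S)$ on $\mathbb F_q$ to every visible set $S\subseteq[n]$, value $z_S$ and position $i\notin S$. We write $p_i(\cdot\mid z_S)$ for the true conditional. The conditionals of any law are taken to be uniform at inputs of probability zero. The error of a step is

$$e(S,i)=\mathbb E\,\mathrm{KL}\big[p_i(\cdot\mid Z_S)\,\|\,c_i(\cdot\mid Z_S)\big].$$

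An order $\pi$ of $[n]$ has prefixes $S_j=\{\pi_1,\dots,\pi_j\}$. For a distribution $\mu$ on orders, the *excess loss* is

$$L_\mu(p,c)=\mathbb E_{\pi\sim\mu}L_\pi,\qquad L_\pi=\sum_{j=1}^n e(S_{j-1},\pi_j).\tag{1}$$

By the chain rule, $L_\pi$ is the KL divergence from $p$ to the law that $c$ generates in the order $\pi$.

We call the case of uniform $\mu$ the *standard loss*. Absorbing scores equal the conditionals times a known function of time. As the total noise tends to infinity, the score entropy loss of Lou et al. (2024) becomes the autoregressive loss in a uniform order (Ou et al., 2025, Theorems 1 and 2). Thus the standard loss is the excess of the DWDSE objective used by INFO-SEDD. Other choices of $\mu$ describe autoregressive and blockwise training.

### 2.2 MI estimation from samples and model calls

Fix disjoint nonempty sets $A,B\subseteq[n]$. An estimator knows $\mu$, $A$, $B$ and a tolerance $\varepsilon$. It makes at most $N$ adaptive *requests*. Each request is either a fresh sample of $Z$, or a call at any input $z_S$ that returns $c_i(\cdot\mid z_S)$ for all $i\notin S$. Computation is unrestricted.

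The *minimax error* $R_\mu(A,B;\varepsilon,N)$ is the infimum of the numbers $x$ for which some estimator is within $x$ of $I(Z_A;Z_B)$ with probability at least $2/3$, for every $(p,c)$ with $L_\mu(p,c)\le\varepsilon$.

## 3 Our result: the minimax error

For $U\subseteq[n]$, define

$$w_U(r)=\Pr_{\pi\sim\mu}\Big[\min_{0\le j\le n}|S_j\triangle U|\le r\Big],\qquad \Delta(U)=\min_{r\in\{0,\dots,n\}}\Big\{r+\frac{\varepsilon}{w_U(r)}\Big\},$$

with $\varepsilon/0=\infty$. Here $w_U(r)$ is the probability that a training order passes within distance $r$ of $U$. The quantity $\Delta(U)$ balances the cost of missing $U$ against the cost of relying on rare orders. Set

$$\Lambda=\min\Big\{|A|,\ |B|,\ \max\{\Delta(A),\Delta(B),\Delta(A\cup B)\}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all $q,n,\mu,A,B$ as above, all $0<\varepsilon\le n$ and all $N\ge12$,*

$$\frac{\Lambda}{6}-\log\frac{8qn^2N}{\varepsilon}\ \le\ R_\mu(A,B;\varepsilon,N)\ \le\ \frac{3\Lambda}{2}+\frac{Cn\log(qN)}{\sqrt N}.$$

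The upper bound follows training orders to their closest approach to each of the three sets, and averages the cross-entropy along the way. The lower bound shows that other uses of the model gain at most a constant factor, apart from the displayed terms. The proof is in Appendix A.

**Estimating entropy.** Every order ends at $[n]$, so $\Delta([n])\le\varepsilon$. The same estimator therefore recovers $H(Z)$ within $\varepsilon/2$, plus the Monte Carlo term, for every $\mu$.

**Consistent models.** If all outputs of $c$ are conditionals of one joint law, then $L_\pi$ does not depend on $\pi$. We may then choose $\mu$ freely, and every MI can be estimated within $O(\varepsilon)$ plus the Monte Carlo term. The hardness below arises because a small loss does not enforce consistency on rare masks.

## 4 Applications

### 4.1 Application: the standard diffusion loss

Let $n=2D$, let $A$ and $B$ be the two halves, and write $X=Z_A$ and $Y=Z_B$. Then $0\le I(X;Y)\le D$. Under the standard loss, the two ends of this range cannot be told apart.

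**Theorem 2.** *Fix $q$ and $\delta\in(0,1/2)$. There are $a,\theta>0$ such that the following holds for all large $D$. No estimator with at most $e^{aD}$ requests distinguishes*

$$I(X;Y)\le\delta D\qquad\text{from}\qquad I(X;Y)\ge(1-\delta)D$$

*with probability $2/3$ on all instances. This holds even if the standard excess loss is at most $e^{-aD}$ and all conditional probabilities $p_i(x\mid z_S)$ and $c_i(x\mid z_S)$ are at least $\theta/q$.*

The last condition is a time-free version of the bounded-score assumption of Foresti et al. (2026). Letting $\delta\to0$, the minimax error is $(1/2-o(1))D$ whenever $\varepsilon\ge e^{-o(D)}$ and $N\le e^{o(D)}$. The constant guess $D/2$ attains it.

We next determine how small the loss must be. Let $h_b$ be the binary entropy in nats. For $0<\gamma<\ln4$, let $\eta\in(0,1/2)$ solve $h_b(\eta)=\ln2-\gamma/2$. For $\gamma\ge\ln4$, put $\eta=0$.

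**Theorem 3.** *Fix $q$ and $\gamma>0$. Let $R$ be the minimax error for the two halves under the standard loss, with $\varepsilon=e^{-\gamma D}$, and let $D\to\infty$.*

1. *If $N\to\infty$, then $R\le(3\eta+o(1))D$.*
2. *If $\gamma<\ln4$ and $N\le q^{\eta D/50}$, then $R\ge(\eta/32-o(1))D$.*

With subexponentially many requests, error $o(D)$ is thus achievable exactly when $\gamma\ge\ln4$. The threshold does not depend on the alphabet. Part 2 needs a separate construction, because the logarithmic term in Theorem 1 is of order $D$ here. Both theorems are proved in Appendix B.

### 4.2 Application: pretrained models with known weights

An estimator might also inspect or fine-tune the network. Take $q=2$. Give the estimator a Boolean circuit that samples $(X,Y)$ exactly, and a circuit that computes a model with standard excess loss at most $2^{-D/10}$. Below, SZK (statistical zero knowledge) and BPP are classes of promise problems.

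**Theorem 4.** *For each fixed $\delta\in(0,1)$, the following are equivalent.*

1. *A randomized polynomial-time algorithm estimates $I(X;Y)$ within $1$ on all such inputs.*
2. *A randomized polynomial-time algorithm estimates $I(X;Y)$ within $D^{1-\delta}$ on all such inputs.*
3. *SZK = BPP.*

Under condition 3 the sampler alone suffices. In this sense, an almost perfect model does not help in the worst case.

### 4.3 Application: choosing the training masks

Changing $\mu$ helps, to an extent that depends on how many pairs the model must serve.

**Corollary 5.** *Fix $q$.*

1. *(One pair.) For given $A,B$, there is a distribution on two orders with $R_\mu\le3\varepsilon+Cn\log(qN)/\sqrt N$ for all $\varepsilon,N$ as in Theorem 1.*
2. *(All pairs of windows.) For large $n$, $1\le\varepsilon\le n$ and $n\le N\le e^{\sqrt n}$,*
$$\inf_\mu\ \max_{A,B\text{ disjoint intervals}}R_\mu(A,B;\varepsilon,N)=\Theta\big(n^{3/4}\varepsilon^{1/4}\big).$$
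3. *(All balanced splits.) Let $\delta,a,\theta,D$ be as in Theorem 2. For every $\mu$, its conclusion holds under the promise $L_\mu\le e^{-aD/2}$, for all but an $e^{-aD/2}$ fraction of the splits of $[2D]$ into two sets of size $D$.*

For pairs of windows, the best error per token is thus of the order of the fourth root of the excess loss per token. Theorem 4 and Corollary 5 are proved in Appendix C.

## 5 Conclusion

In the worst case, a masked diffusion model supports MI estimation only for subsets that its training orders approach. The standard loss suffices for joint entropy but not for MI between two long blocks. This gives a reason to train explicitly for the marginal and conditional scores, as Foresti et al. (2026) do in their text experiments.

Our results do not contradict their supremum-norm bound, and they make no claim about a particular network or dataset. The optimal constants in Theorems 1 and 3 remain open.

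## References

- Y. Cai and J. Q. Shi. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.
- S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- A. Foresti, G. Franzese and P. Michiardi. Information estimation with discrete diffusion. arXiv:2610.23404, 2026.
- G. Franzese, M. Bounoua and P. Michiardi. MINDE: Mutual information neural diffusion estimation. ICLR, 2024.
- O. Goldreich, A. Sahai and S. Vadhan. Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK. CRYPTO, 1999.
- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- M. Jeon, S. Shin, D. Jeon and A. No. Information-theoretic discrete diffusion. NeurIPS, 2025.
- A. Lou, C. Meng and S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.
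- D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. AISTATS, 2020.
- J. Ou, S. Nie, K. Xue, F. Zhu, J. Sun, Z. Li and C. Li. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR, 2025.
- L. Ozarow and A. Wyner. Wire-tap channel II. AT&T Bell Laboratories Technical Journal, 1984.
- C. Peikert and B. Waters. Lossy trapdoor functions and their applications. STOC, 2008.
- A. Shih, D. Sadigh and S. Ermon. Training and inference on any-order autoregressive models the right way. NeurIPS, 2022.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- H. Zhang, Y. Li, T. Jiang and L. Song. Joint coding from masked predictions. arXiv:2612.43266, 2027.

## A Mathematical proofs of the main result

We repeatedly use the following union bound over nonzero row combinations:

$$\Pr[\text{a uniform }k\times\ell\text{ matrix over }\mathbb F_q\text{ has rank}<k]\le q^{k-\ell}.\tag{2}$$

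### A.1 Proof of the upper bound in Theorem 1

If $\Lambda=\min\{|A|,|B|\}$, output $\Lambda/2$. Otherwise $\Delta(U)\le\Lambda$ for each $U\in\{A,B,A\cup B\}$, and we estimate the three entropies.

Let $N_0=\lfloor N/6\rfloor\ge2$ and $\tilde c=(1-1/N_0)c+1/(qN_0)$. This smoothing increases each step error by at most $-\log(1-1/N_0)\le2/N_0$.

Fix $U$, let $r$ attain $\Delta(U)$, and put $w=w_U(r)$. Draw $\pi$ from $\mu$ conditioned on passing within $r$ of $U$, and let $S=S_j$ be a nearest prefix. Draw $l$ uniformly from $[n]$ and draw a sample $Z$. With one call, compute

$$T=n\,\mathbf 1\{l\le j\}\log\frac1{\tilde c_{\pi_l}(Z_{\pi_l}\mid Z_{S_{l-1}})}+\frac{|U|-|S|}{2}-\frac{\varepsilon}{2w}.$$

Given $\pi$, the first term has mean $H(Z_S)$ plus the first $j$ step errors of $\tilde c$. Step errors are nonnegative, so the average of their sum over the conditioned $\pi$ lies in $[0,\varepsilon/w+2n/N_0]$. Moreover,

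$$-|S\setminus U|\le H(Z_U)-H(Z_S)\le|U\setminus S|.$$

Hence $H(Z_S)+(|U|-|S|)/2$ is within $r/2$ of $H(Z_U)$, and

$$|\mathbb ET-H(Z_U)|\le\Delta(U)/2+2n/N_0.$$

The variable $T$ ranges over an interval of length at most $2n\log(qN_0)$. Average $N_0$ independent copies for each of the three sets, using at most $N$ requests in total. Chebyshev's inequality and $I(Z_A;Z_B)=H(Z_A)+H(Z_B)-H(Z_{A\cup B})$ give the bound. ∎

### A.2 Hiding information near a set

Fix $U\subseteq[n]$ and integers $1\le k\le\ell\le\min\{|U|,|U^c|\}$. Given $M\in\mathbb F_q^{k\times n}$, say that a set $T$ *spans* if the columns $M_T$ span $\mathbb F_q^k$.

Let $\beta(M)$ be the probability, over $\pi\sim\mu$, that the first $\ell$ elements of $U^c$ fail to span or the last $\ell$ elements of $U$ fail to span. For uniform $M$, (2) gives

$$\mathbb E\beta(M)\le2q^{k-\ell}.\tag{3}$$

Suppose that $U$ and $U^c$ span. For a map $g:\mathbb F_q^k\to\mathbb F_q^k$, define the law $p_g$ by drawing a uniform message $m\in\mathbb F_q^k$ and setting

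$$Z_{U^c}=M_{U^c}^\top m,\qquad Z_U\text{ uniform among the solutions of }M_UZ_U=g(m).$$

Let $p_*$ be the law with the same $Z_{U^c}$ and with $Z_U$ uniform and independent of it.

The model $c_g$ returns the conditionals of $p_g$ if $S\setminus U$ spans, and those of $p_*$ otherwise. In the first case, at most one message is consistent with the input. Thus every sample and every call can be produced with at most one evaluation of $g$.

**Lemma 6.** *For every $g$, we have $L_\mu(p_g,c_g)\le k\big(w_U(2\ell-2)+\beta(M)\big)$.*

*Proof.* Each step error is either zero or the corresponding step error of $p_*$. The ratio $p_g/p_*$ equals $q^k$ on the support of $p_g$. Therefore $L_\pi\le\mathrm{KL}[p_g\|p_*]=k$ for every $\pi$.

The error $e(S,i)$ vanishes if $S\setminus U$ spans. It also vanishes if $U\setminus(S\cup\{i\})$ spans. In that case $Z_{U\cap(S\cup\{i\})}$ is uniform given $m$, so $p_g$ and $p_*$ have the same marginal on $S\cup\{i\}$.

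Consider an order for which both sets in the definition of $\beta$ span. If step $j$ has nonzero error, then

$$|S_{j-1}\setminus U|\le\ell-1\qquad\text{and}\qquad|U\setminus S_j|\le\ell-1.$$

If $\pi_j\in U$, this gives $|S_j\triangle U|\le2\ell-2$. Otherwise it gives $|S_{j-1}\triangle U|\le2\ell-2$. So $L_\pi>0$ has probability at most $w_U(2\ell-2)+\beta(M)$. ∎

**Lemma 7.** *Let $\sigma$ be a uniform permutation of $\mathbb F_q^k$. Let $\phi$ be an independent uniform map from $\mathbb F_q^k$ into a fixed subset of size $\rho$. For any algorithm making $Q$ evaluations of $g$, the transcripts under $g=\sigma$ and $g=\sigma\circ\phi$ are at total variation distance at most $Q^2/(2\rho)$.*

*Proof.* We may assume that the queries are distinct. Until a value of $\phi$ repeats, each answer is uniform among the unused values in both cases. A repeat has probability at most $\binom Q2/\rho$. ∎

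For uniform $m$, every realization of the first kind has $H(g(m))=k$. Every realization of the second kind has $H(g(m))\le\log\rho$.

### A.3 Proof of the lower bound in Theorem 1

Set

$$s=\lceil\log(8n^2/\varepsilon)\rceil,\quad k=\lfloor(\Lambda-2s)/3\rfloor,\quad\ell=k+s,\quad\rho=2N^2.$$

We prove that $R_\mu\ge(k-\log\rho)/2$. This suffices, because

$$\frac{k-\log\rho}2\ge\frac\Lambda6-\frac s3-\frac{\log(2q)}2-\log N,$$

and both $s$ and $\log(2q)$ are at most $\log(8qn^2/\varepsilon)$. We may assume $q^k>\rho$.

**Choice of the set.** Take $U\in\{A,B,A\cup B\}$ with $\Delta(U)\ge\Lambda$. Since $\Lambda\ge2\ell+k$,

$$w_U(2\ell-2)\le\frac{\varepsilon}{k+2}.\tag{4}$$

If $U=A\cup B$ and $|U^c|<\ell$, the left side equals $1$, because every order ends at $[n]$. Then (4) also holds for $A$, and we take $U=A$ instead. Now $A$, $B$, $U$ and $U^c$ all have at least $\ell$ elements.

**Choice of the matrix.** For uniform $M$, each of $A$, $B$ and $U^c$ fails to span with probability at most $q^{-s}\le1/8$. By (3), the event $\beta(M)>8q^{-s}$ has probability at most $1/4$. Fix $M$ avoiding these four events. Lemma 6 gives, for every $g$,

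$$L_\mu(p_g,c_g)\le\frac{k\varepsilon}{k+2}+\frac{k\varepsilon}{n^2}\le\varepsilon.$$

**The gap in MI.** By construction, $H(Z_U)=H(g(m))+|U|-k$ and $H(Z_U\mid m)=|U|-k$.

If $U=A$, then $Z_B$ is an injective function of $m$, so $I(Z_A;Z_B)=H(g(m))$. The case $U=B$ is symmetric.

If $U=A\cup B$, then $Z_A$ is uniform because $B$ spans, and $Z_B$ is uniform because $A$ spans. So $I(Z_A;Z_B)=k-H(g(m))$.

In all cases, the MI values in the two ensembles of Lemma 7 are separated by $k-\log\rho$. An estimator with less than half this error would distinguish them with advantage at least $1/3$. Lemma 7 bounds the advantage by $N^2/(2\rho)=1/4$. ∎

## B Proofs for the standard loss

### B.1 Proof of Theorem 2

We chain many coset codes, so that each half carries the image under $g$ of almost all the randomness of the other half.

**The law.** Set

$$J=\lceil14/\delta\rceil,\quad b=\lfloor D/J\rfloor,\quad\tau=\lfloor b/J^2\rfloor,\quad k=\lfloor b/2\rfloor-3J\tau,\quad k_j=k+6j\tau\quad(1\le j\le J).$$

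Then $k_J+k\le b$, and both $k$ and $\tau$ are of order $D$. Take an invertible $G\in\mathbb F_q^{b\times b}$. Let $G_j$ consist of its first $k_j$ columns, and let $E$ consist of its last $k$ columns.

Draw independent uniform messages $\alpha_j,\alpha_j'\in\mathbb F_q^{k_j}$, and let a bar denote the first $k$ entries. For $g:\mathbb F_q^k\to\mathbb F_q^k$, define blocks

$$X^j=G_j\alpha_j+Eg(\bar\alpha'_{j-1}),\qquad Y^j=G_j\alpha'_j+Eg(\bar\alpha_{j-1}).$$

The second terms, which we call offsets, are zero for $j=1$. Pad each half with zeros to length $D$. Finally, replace each coordinate independently, with probability $\theta$, by a uniform symbol. All true conditionals are then at least $\theta/q$.

This replacement is additive noise whose entropy per coordinate, $\nu$, tends to zero with $\theta$. Choose $\theta\in(0,1)$ so that $2\nu\le\delta/4$ and, for large $D$, a Hamming ball of radius $4\theta b$ in $\mathbb F_q^b$ has at most $q^\tau$ points.

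**The gap in MI.** Write $H_g=H(g(m))$ for uniform $m$. Since $G$ is invertible, before noise we have

$$H(X)=H(Y)=\sum_jk_j+(J-1)H_g,\qquad H(X,Y)=2\sum_jk_j.$$

Noise cannot increase MI, and it decreases MI by at most its own entropy. After noise, therefore,

$$2(J-1)H_g-2D\nu\le I(X;Y)\le2(J-1)H_g.$$

Use the ensembles of Lemma 7 with $\rho=q^{\lfloor\delta k\rfloor}$. Since $2(J-1)k\ge(1-7/J)D-O(J)$, the first has $I\ge(1-\delta)D$ for large $D$. The second has $I\le2J\delta k\le\delta D$.

**The model.** Given $S$, put $t=b|S|/n$. Let $j^*$ be the number of indices $j$ with $k_j\le t-3\tau$. Call a block of index $j$ *early* if $j\le j^*$, *current* if $j=j^*+1$, and *late* otherwise. A late block has $k_j>t+3\tau$.

Let $W$ be the list of early messages. Define a law $p^W$ with independent blocks as follows:

- early blocks are the words specified by $W$;
- each current block is uniform on the column space of its $G_j$, shifted by the offset specified by $W$;
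- late blocks are uniform.

Apply the same padding and noise to these blocks.

The model decodes the early messages in increasing order of $j$. At each stage it subtracts the offset computed from the previous estimates and takes a nearest codeword on the visible positions. It then returns the conditionals of $p^{\widehat W}$, where $\widehat W$ is the decoded list. Its probabilities are at least $\theta/q$. A call or a sample uses at most $2J$ evaluations of $g$.

**The loss.** Call $(S,i)$ *good* if the following conditions hold.

1. Every block has between $t-\tau$ and $t+\tau$ visible positions.
2. In each early block, every word $G_j\alpha$ with $\alpha\ne0$ has more than $4\theta b$ nonzero visible entries.
3. In each late block, the rows of $G_j$ at the positions of $S\cup\{i\}$ are linearly independent.

Suppose $(S,i)$ is good. By condition 3, the entries in $S\cup\{i\}$ of a late pair of blocks are uniform given all messages and noise of lower index. Hence the law of $Z_{S\cup\{i\}}$ given $W$ is the corresponding marginal of $p^W$. Whenever $\widehat W=W$, the model thus returns $p_i(\cdot\mid Z_S,W)$.

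By condition 2, decoding is correct if each block has at most $2\theta b$ replaced symbols. By Hoeffding's inequality, this fails with probability at most $2Je^{-2\theta^2b}$. Consequently,

$$\mathbb E[-\log c_i(Z_i\mid Z_S)]\le H(Z_i\mid Z_S,W)+2Je^{-2\theta^2b}\log(q/\theta).$$

Conditioning reduces entropy, and the log loss never exceeds $\log(q/\theta)$. So for every pair $(S,i)$,

$$e(S,i)\le\bar e(S,i):=\log(q/\theta)\Big(2Je^{-2\theta^2b}+\mathbf 1\{(S,i)\text{ is not good}\}\Big).\tag{5}$$

The function $\bar e$ does not depend on $g$.

For a prefix of fixed length in a uniform order, Hoeffding's inequality for sampling without replacement shows that condition 1 fails with probability at most $4Je^{-2\tau^2/b}$. Suppose it holds, and first let $G$ be uniform among all matrices.

- An early block has at least $k_j+2\tau$ visible positions. It violates condition 2 with probability at most $q^{k_j}q^\tau q^{-k_j-2\tau}=q^{-\tau}$.
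- A late block has at most $k_j-\tau$ positions in $S\cup\{i\}$. By (2), it violates condition 3 with probability at most $q^{-\tau}$.

A uniform square matrix is invertible with probability greater than $1/4$. Therefore some invertible $G$ satisfies

$$\mathbb E_\pi\sum_j\bar e(S_{j-1},\pi_j)\le n\log(q/\theta)\Big(2Je^{-2\theta^2b}+4Je^{-2\tau^2/b}+8Jq^{-\tau}\Big)\le e^{-aD}\tag{6}$$

for small enough $a>0$ and large $D$.

Fix this $G$. By Lemma 7, an estimator with $e^{aD}$ requests has advantage at most $(2Je^{aD})^2/(2\rho)$. This tends to zero if $a$ is small enough. ∎

### B.2 Proof of Theorem 3

For a uniform order, $|S_j\cap A|-|S_j\cap B|$ is a simple random walk bridge of length $2D$, and it equals $D-|S_j\triangle A|$. The reflection principle gives

$$w_A(r)=w_B(r)=\binom{2D}{r}\Big/\binom{2D}{D},\qquad0\le r\le D.\tag{7}$$

For $r=2xD+O(1)$ with $0<x<1/2$, this is $\exp\big(2D(h_b(x)-\ln2)+o(D)\big)$.

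If $\gamma<\ln4$, every $x\in(\eta,1/2)$ gives $\varepsilon/w_A(r)\to0$. If $\gamma\ge\ln4$, then $\varepsilon/w_A(0)\le1$. Since $\Delta([n])\le\varepsilon$, we get $\Lambda\le(2\eta+o(1))D$. Theorem 1 now proves part 1.

For part 2, we build a model that is *exact* outside a Hamming ball around $A$. Put $k=\lfloor\eta D/16\rfloor$ and $t=\lceil4/\eta\rceil+1$, and let $D$ be large.

**Regular matrices.** Call a $4k\times D$ matrix *regular* if it has rank $4k$ and every submatrix of at least $12k$ columns has a left kernel of dimension less than $t$. Call an affine map regular if its linear part is.

For a uniform matrix and a fixed set of $12k$ columns, a union bound over $t$-tuples of independent vectors bounds the probability of a larger kernel by $q^{4kt-12kt}$. So a uniform matrix fails to be regular with probability at most

$$2^Dq^{-8kt}+q^{4k-D}\le2q^{-8k}.$$

Fix a regular matrix $G$.

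**The law and the model.** For each $m\in\mathbb F_q^{4k}$, let $f_m:\mathbb F_q^D\to\mathbb F_q^{4k}$ be a regular affine map. Draw $m$ uniformly, set $Y=G^\top m$, and draw $X$ uniformly from $f_m^{-1}(0)$. Then

$$I(X;Y)=H(X)-D+4k.$$

Call $S$ *exceptional* if $|A\setminus S|\le12k$ and $|S\cap B|<12k$. The model returns uniform distributions on exceptional sets and the true conditionals elsewhere. Each step error is at most $1$, and $24k\le\frac32\eta D$. By (7), the excess loss is at most $n\,w_A(24k)\le e^{-\gamma D}$.

**Two ensembles.** In ensemble 0, the $f_m$ are independent uniform affine maps. In ensemble 1,

$$f_m=T_m\begin{pmatrix}u_{\phi(m)}\\v_m\end{pmatrix}.$$

Here $\phi$ assigns each message a uniform class among $q^k$ classes. The $u_a$ and $v_m$ are uniform affine maps into $\mathbb F_q^{2k}$, and the $T_m$ are uniform invertible matrices. All these choices are independent. In both ensembles each $f_m$ is marginally uniform, so all maps are regular with probability at least $1-2q^{-4k}$.

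In ensemble 0, the count $n_x=|\{m:f_m(x)=0\}|$ is binomial with mean $1$, so $\mathbb En_x^2\le2$. When all maps are regular, $\Pr[X=x]=q^{-D}n_x$. By Markov's inequality, $\sum_x\Pr[X=x]^2\le Dq^{-D}$ with probability $1-o(1)$. Shannon entropy is at least collision entropy, so $I(X;Y)\ge4k-\log D$.

In ensemble 1, when all maps are regular, $X$ lies in a union of at most $q^k$ affine spaces of size $q^{D-2k}$. Hence $I(X;Y)\le3k$.

It remains to show that the two transcripts are at total variation distance $o(1)$.

**A simulator.** The simulator *opens* a message $m$ by reading $f_m$, and it aborts if that map is not regular. It answers requests as follows.

- (a) For a sample, it draws $m$, opens it and produces $(X,Y)$.
- (b) For an exceptional call, it returns uniform distributions.
- (c) For a call with $|S\cap B|\ge12k$, at most $q^t$ messages agree with the visible part of $Y$. It opens them and answers exactly.
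- (d) For any other call, it returns the conditionals of the modified law in which $X$ is uniform on $\mathbb F_q^D$ for each unopened message.

It opens at most $Q=Nq^t$ messages. In ensemble 0 the opened maps are independent and uniform. The same is true in ensemble 1 until two opened messages share a class. Such a collision has probability at most $Q^2q^{-k}=o(1)$. So the *simulated* transcripts are at distance $o(1)$.

**The simulator rarely errs.** Consider a call of type (d) and a position $i\notin S$. The set $V=A\setminus(S\cup\{i\})$ has at least $12k$ elements. Say there is a *hit* if, for some unopened $m'$, the columns of $f_{m'}$ in $V$ have rank less than $4k$.

Without a hit, $X_{A\setminus V}$ is uniform given each unopened message, so the simulated answer for $i$ is exact. Thus, when all maps are regular, the real and simulated runs can be coupled to agree until the first hit. We bound the probability of a hit in the simulated run.

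In ensemble 0, the unopened maps are uniform given the history. By (2), a hit has probability at most $q^{4k}q^{-8k}=q^{-4k}$.

In ensemble 1, condition on $\phi$ and on a history, including the opened maps, with no collision or abort. The maps $v_{m'}$ of unopened messages, and the maps $u_a$ of classes with no opened message, are still independent and uniform. For an opened $m$, the matrix $T_m$ is also still uniform, because $f_m$ is independent of $T_m$ and the opened classes are distinct.

A hit requires an unopened $m'$ and a pair $(\xi,\zeta)\ne0$ such that the linear part of $\xi^\top u_{\phi(m')}+\zeta^\top v_{m'}$ vanishes on the columns $V$. There are two cases.

- Suppose $\zeta\ne0$, or the class of $m'$ has no opened message. Then this linear part is uniform. Summing over $m',\xi,\zeta$ gives probability at most $q^{8k-12k}$.
- Suppose $\zeta=0$ and $\phi(m')=\phi(m)$ for an opened $m$. Then $\xi^\top u_{\phi(m)}=(\xi^\top,0)T_m^{-1}f_m$. The vector $(\xi^\top,0)T_m^{-1}$ is uniform among nonzero vectors, and it must lie in a kernel of dimension less than $t$. Summing over $\xi$ and the opened $m$ gives probability at most $Qq^{2k}q^{t-4k}$.

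Over all calls and positions, the total is at most $Nn(q^{-4k}+Qq^{t-2k})=o(1)$.

The real transcripts are therefore at distance $o(1)$. An estimator with error below $(k-\log D)/2$ would distinguish them with advantage $1/3-o(1)$. Hence $R\ge(\eta/32-o(1))D$. ∎

## C Proofs of the remaining applications

### C.1 Proof of Theorem 4

For a circuit $F$, write $H(F)$ for the entropy of its output on a uniform input. *Entropy Approximation* asks, given $F$ and an integer $h$, whether $H(F)\ge h+1$ or $H(F)\le h-1$. Goldreich et al. (1999) prove that this problem is complete for the non-interactive class NISZK, and that NISZK = BPP if and only if SZK = BPP. So condition 3 holds exactly when Entropy Approximation is in BPP.

**3 implies 1.** Amplifying the algorithm and scanning over $h$ estimates any circuit's output entropy within $2$. Applying this to six independent copies reduces the error to $1/3$. Do so for the samplers of $X$, $Y$ and $(X,Y)$.

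**1 implies 2.** This is immediate.

**2 implies 3.** Pad a given circuit $F$ so that it has $k_0$ inputs and $k_0$ outputs. Let $g$ consist of $t$ independent copies of $F$, and put $k=tk_0$ and $D=8k$. Choose $t$, polynomial in $k_0$, so that $D$ is large and $D^{1-\delta}<t$.

Apply the construction of Appendix A.2 with $U=A$, $\ell=2k$ and uniform $M$. By (2) and (3), with probability at least $0.98$ both halves span and $\beta(M)\le200\cdot2^{-k}$. By (7), $w_A(4k)\le2^{-D/3}$ for large $D$. Lemma 6 then bounds the excess loss by

$$k\big(2^{-D/3}+200\cdot2^{-D/8}\big)\le2^{-D/10}.$$

Circuits for sampling $p_g$ and computing $c_g$ can be built in polynomial time. They need only Gaussian elimination and one evaluation of $g$, and all outputs of $c_g$ lie in $\{0,\frac12,1\}$.

As in Appendix A.3, $I(X;Y)=H(g(m))=tH(F)$. Dividing the estimate by $t$ gives $H(F)$ with error less than $1$, with probability above $0.6$. This decides Entropy Approximation. ∎

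### C.2 Proof of Corollary 5

**Part 1.** Give probability $1/2$ to an order that begins with $A$ followed by $B$. Give probability $1/2$ to an order that begins with $B$ followed by $A$. All three sets have $w_U(0)\ge1/2$, so $\Lambda\le2\varepsilon$.

**Part 2.** Put $x=n^{3/4}\varepsilon^{1/4}$. In the stated range, both additive terms of Theorem 1 are $o(x)$. It therefore suffices to bound $\Lambda$.

For the upper bound, let $h=\lceil x\rceil\le n$. For each triple $x_1\le x_2\le x_3$ of multiples of $h$ in $[0,n]$, take an order that lists $(x_1,x_2]$, then $x_3+1,\dots,n$, then the remaining positions. Let $\mu$ choose uniformly among these triples, of which there are at most $(2n/h)^3$.

Any union $U$ of at most two intervals is within $3h$ of a prefix of one of these orders, as we see by rounding its first three endpoints down. Hence

$$\Delta(U)\le3h+8\varepsilon(n/h)^3\le11h.$$

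For the lower bound, fix any $\mu$ and let $h=\lfloor x/8\rfloor$. For $l=1,\dots,4$, choose a multiple $x_l$ of $h$ in $[(2l-2)n/8,(2l-1)n/8]$. The intervals $A=(x_1,x_2]$ and $B=(x_3,x_4]$ have length at least $n/8$. There are at least $(n/(16h))^4$ resulting unions, at pairwise distance at least $h$.

Two prefixes of one order that lie within $h/4$ of different unions differ in size by at least $h/2$. So each order passes within $h/4$ of at most $3n/h$ unions. Some union $U$ therefore has $w_U(h/4)\le3\cdot16^4(h/n)^3$. Since $\varepsilon n^3\ge(8h)^4$,

$$\Delta(U)\ge\min\Big\{\frac h4,\ \frac{\varepsilon n^3}{3\cdot16^4h^3}\Big\}\ge\frac h{48}.$$

Thus $\Lambda\ge h/48$ for this pair of intervals.

**Part 3.** Relabel the coordinates of the construction in Appendix B.1 by a uniform permutation. For any $\mu$, a training order then becomes uniform relative to the construction. By (6), the sum of the bounds $\bar e$, averaged over the order and the relabelling, is at most $e^{-aD}$.

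By Markov's inequality, its $\mu$-average is at most $e^{-aD/2}$ for all but an $e^{-aD/2}$ fraction of relabellings. Since (5) does not depend on $g$, this bounds $L_\mu$ throughout both ensembles. Relabelling preserves the MI gap and the indistinguishability, and it sends $A$ to a uniform subset of size $D$. ∎
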